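# An inexact interior-point method for linear and convex polynomial semidefinite programming, existence of limit points and an iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inexact infeasible interior-point method is analyzed for semidefinite programs with a convex polynomial objective and a matrix concave polynomial constraint. No rank condition or strict feasibility is assumed. The iterates have limit points exactly when the Karush-Kuhn-Tucker conditions are solvable, and every limit point is a solution. For solvable problems, one parameter choice gives a global linear rate with an explicit iteration bound. Another makes the whole sequence converge to the solution of least norm.

**Keywords:** Semidefinite programming; Convex polynomials; Interior-point methods; Inexact search directions; Complexity.

An inexact infeasible method for linear semidefinite programs with a full rank constraint map was studied by Harju and Hansson in [5]. Their Theorem 3.3 says that the method either stops at a solution or has only solutions as limit points. It gives neither the existence of a limit point nor a rate. In this report the method is modified so that both are obtained, the rank condition is removed, and the data may be convex polynomials of any degree. An example in Section 3.1 shows that some modification is necessary.

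Suppose that the Karush-Kuhn-Tucker conditions have a solution and that a bound on its norm is known. Then accuracy $\varepsilon$ is reached in

$$O\Big(q^3\sqrt{(n+p)\ln(p+3)}\;\ln\frac{(n+p)\nu^0}{\varepsilon}\Big)$$

iterations. Here $n$ is the matrix order, $q$ bounds the degree, $p$ variables occur nonlinearly, and $\nu^0$ measures the initial residual. Each iteration solves several linear systems inexactly, all with the same coefficient matrix. For the usual scalings their number is logarithmic. To my knowledge, no earlier primal-dual interior-point method has a polynomial bound for all convex polynomial data, even with exact directions.

## 1 Optimization problem

The symmetric $n\times n$ matrices are denoted by $\mathbb S^n$. The inner product of matrices is $\langle U,V\rangle=\operatorname{Tr}(UV^T)$, and $U\circ V=(UV+VU)/2$. The Euclidean or Frobenius norm is written $\|\cdot\|$ and the induced norm $\|\cdot\|_{\rm op}$.

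Let $f:\mathbb R^d\to\mathbb R$ and $G:\mathbb R^d\to\mathbb S^n$ be polynomials of degree at most $q$, where $q\ge2$. Throughout, $f$ is convex on $\mathbb R^d$ and $G$ is matrix concave, meaning that $h^TG(\cdot)h$ is concave for every $h$. The problem is

$$\min\ f(x)\qquad\text{s.t.}\quad G(x)\succeq0. \tag{1}$$

Order the variables so that the monomials of degree two or more contain only $x_1,\dots,x_p$, and put $m=n+p$. The problem in [5] has $f(x)=\langle c,x\rangle$ and $G(x)=A(x)+M_0$. For it one takes $p=0$ and $q=2$.

### 1.1 Optimality conditions

With the Lagrangian $\ell(x,Z)=f(x)-\langle Z,G(x)\rangle$, the Karush-Kuhn-Tucker conditions read

$$\nabla_x\ell(x,Z)=0,\qquad G(x)\succeq0,\qquad Z\succeq0,\qquad\langle Z,G(x)\rangle=0. \tag{2}$$

**Definition 1.1** The set of pairs $(x,Z)$ satisfying (2) is denoted by $\mathcal S$.

This is the set of saddle points of $\ell$, so it is closed and convex. When it is nonempty, $f^*$ denotes the optimal value of (1).

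The Hessian of a convex polynomial can vanish at a point and be large nearby, which makes Newton directions unreliable. The Lagrangian is therefore averaged, and the shape of the averaging becomes an additional variable.

**Definition 1.2** Let $\xi$ be a standard Gaussian vector in $\mathbb R^p$. For $y=(x,L,Z)\in\mathbb R^d\times\mathbb S^p\times\mathbb S^n$ define

$$\bar\ell(y)=\mathbb E\,\ell(x+L\xi,Z),\qquad\Phi(y)=(\nabla_x\bar\ell,\ \nabla_L\bar\ell,\ -\nabla_Z\bar\ell),$$

where $L\xi$ is padded with zeros.

The function $\bar\ell$ is an explicit polynomial, obtained by inserting Gaussian moments. For $p=0$ all terms containing $L$ are omitted.

Let $\bar H$ be the leading $p\times p$ block of $\mathbb E\nabla_x^2\ell(x+L\xi,Z)$. Integration by parts gives $\nabla_L\bar\ell=\bar H\circ L$. For $Z\succeq0$ and $h=(h_x,h_L,h_Z)$,

$$\langle h,\Phi'(y)h\rangle=\mathbb E\,(h_x+h_L\xi)^T\nabla_x^2\ell(x+L\xi,Z)(h_x+h_L\xi)\ge0. \tag{3}$$

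Thus, on $\{Z\succeq0\}$, the function $\bar\ell$ is convex in $(x,L)$ and $\Phi$ is monotone.

## 2 Interior-point method

The method keeps the type of neighborhood, the tolerance proportional to the path parameter, and the backtracking of [5], where the scheme of [17] was adapted. Three known devices are added.

- A Gaussian average combined with $-\ln\det L$ is the objective of Gaussian variational inference. Its convexity in the mean and a factor of the covariance is used in [4].
- Tikhonov regularization of the central path is used in [23] to select least norm solutions. A related proximal regularization of an inexact semidefinite method is analyzed in [16].
- Power series steps in wide neighborhoods are used for linear programming in [7].

### 2.1 Infeasible interior-point method

For a nonsingular scaling matrix $R$ let

$$\mathcal H(Y)=\tfrac12\big(R^{-1}YR+(R^{-1}YR)^T\big),\qquad\tilde Z=R^{-1}ZR^{-T},\qquad\tilde S=R^TSR.$$

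Then $\mathcal H(ZS)=\tilde Z\circ\tilde S$. The AHO scaling is $R=I$, the NT scaling has $\tilde Z=\tilde S$, and the HKM scalings have $\tilde S=I$ or $\tilde Z=I$.

Let $z=(y,S)$, where $S\in\mathbb S^n$ is a slack. For parameters $\lambda\ge\nu>0$ put $\omega=\lambda/\nu$ and

$$F(z;\nu,\lambda)=\begin{bmatrix}F_f\\F_c\end{bmatrix}=\begin{bmatrix}\Phi(y)+\lambda y-(0,\ \nu L^{-1},\ S)\\ \mathcal H(ZS)-\nu I\end{bmatrix}. \tag{4}$$

The iterates stay in the wide neighborhood

$$\Omega(\nu,\lambda,R)=\{z\mid L,Z,S\succ0,\ \ \|F_f\|\le\beta\nu,\ \ \mathcal H(ZS)\succeq\eta\nu I,\ \ \langle Z,S\rangle\le2n\nu\},$$

where $\beta>0$ and $\eta\in(0,1)$ are arbitrary.

The matrix $\tilde Z\tilde S$ has real eigenvalues. Testing $\mathcal H(ZS)\succeq\eta\nu I$ on its eigenvectors shows that they are at least $\eta\nu$. Hence, in $\Omega$,

$$S^{-1}\preceq Z/(\eta\nu),\qquad Z^{-1}\preceq S/(\eta\nu). \tag{5}$$

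### 2.2 Inexact higher-order method

Given $\sigma,\theta\in(0,1)$, define

$$\nu(\alpha)=(1-\alpha+\alpha\sigma)\nu,\qquad\lambda(\alpha)=(1-\theta\alpha)\lambda,$$

$$\mathcal F(\alpha,\Delta)=F(z+\Delta;\nu(\alpha),\lambda(\alpha))-(1-\alpha)F(z;\nu,\lambda).$$

Let $J=\partial F/\partial z$ at the current point, and let $[\alpha^i]$ denote the coefficient of $\alpha^i$ in a power series. The directions $\Delta_1,\dots,\Delta_k$ satisfy

$$J\Delta_i=-[\alpha^i]\,\mathcal F\Big(\alpha,\sum_{l<i}\alpha^l\Delta_l\Big)+\begin{bmatrix}e_i\\E_i\end{bmatrix}. \tag{6}$$

The residuals left by the linear solver are arbitrary, subject to

$$\|e_i\|\le\sigma\beta\nu/2,\qquad\|E_i\|_{\rm op}\le\sigma(1-\eta)\nu/2. \tag{7}$$

No projection is applied to the directions. The search is made along $z(\alpha)=z+\sum_{i=1}^k\alpha^i\Delta_i$. For linear data, setting $k=1$ and $\lambda=0$ in (6) gives equations (24)–(26) of [5].

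The order $k$ is chosen from the computable numbers

$$\Gamma=q\sqrt{\ln(p+3)},\qquad M=q^2\Gamma,\qquad\Lambda=\sqrt m+\sqrt\omega\,\|y\|,$$

$$\kappa=\omega+\|L^{-1}\|_{\rm op}^2+\|Z^{-1}\|_{\rm op}^2+\big(\|\Phi'(y)\|_{\rm op}+\|\tilde Z\|_{\rm op}\|\tilde S\|_{\rm op}\big)/\nu.$$

#### 2.2.1 Algorithm

1. Fix $\beta>0$, $\eta,\chi\in(0,1)$ and $0<\sigma_{\min}\le\sigma_{\max}<1$. Set $y^0=(0,I,I)$, $\nu^0=\lambda^0=\max\{1,\|\Phi(y^0)\|/\beta\}$, $S^0=\nu^0I$ and $j=0$.
2. Select $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and $\theta\in[(1-\sigma)/2,\,1-\sigma]$.
3. Select any nonsingular $R$ with $z^j\in\Omega(\nu^j,\lambda^j,R)$.
4. Take an integer $k\ge\ln(\kappa M\Lambda)$ and compute directions satisfying (6)–(7).
5. Let $\alpha^j$ be the largest $\alpha\in\{1,\chi,\chi^2,\dots\}$ with $z(\alpha)\in\Omega(\nu(\alpha),\lambda(\alpha),R)$.
6. Set $(z^{j+1},\nu^{j+1},\lambda^{j+1})=(z(\alpha^j),\nu(\alpha^j),\lambda(\alpha^j))$, increase $j$ and go to step 2.

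At the starting point $F_f=\Phi(y^0)$ and $F_c=0$, so this point lies in $\Omega$ for every $R$. In step 3 the previous $R$ is always allowed. By (5), so is every $R$ for which $\tilde Z$ and $\tilde S$ commute. The AHO, NT and HKM scalings are therefore all covered. Since $\theta\le1-\sigma$, the ratio $\omega^j$ is nondecreasing and at least 1.

## 3 Convergence

For linear problems, global convergence of inexact infeasible methods is proved in [3] and [5], and an $O(n^2\ln(1/\varepsilon))$ bound in [24]. The square root bound in [2] uses inexact directions that preserve feasibility.

With exact directions, polynomial bounds are known for all scalings in narrow neighborhoods [11], and for commuting scalings in wide ones [10, 12, 22]. Global convergence in the wide AHO neighborhood is shown in [9]. A different barrier gives about $\sqrt d$ iterations for linear problems [20]. That bound is smaller than the present one when $d\ll n$.

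For nonlinear data, the classical bounds assume compatibility with a self-concordant barrier [14] or a scaled Lipschitz condition [15]. Compatibility fails already for $f(x)=x^4$ on $[-1,1]$, since $|f'''|/f''$ is unbounded near an interior point. The universal barrier of [14] applies in principle, but it is defined by a volume. Sos-convex problems can be rewritten as linear semidefinite programs [6], but not every convex polynomial is sos-convex [1]. Second-order methods for convex quartics are studied in [13], and convex polynomials are minimized over polyhedra by the ellipsoid method in [19].

Below, $C$ denotes constants that depend only on $\beta,\eta,\chi,\sigma_{\min},\sigma_{\max}$. Its value may change between occurrences.

### 3.1 Convergence of inexact interior-point method

The theorem rests on two lemmas. The first describes the points of $\Omega$ and the second bounds the step length.

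**Lemma 3.1** Let $z\in\Omega(\nu,\lambda,R)$, where $\lambda\ge\nu$. Then

$$-\beta L^{-1}\preceq\bar H/\nu+\omega I-L^{-2}\preceq\beta L^{-1},\qquad\|L\|_{\rm op}\le1+\beta. \tag{8}$$

With $\epsilon_z=\beta\nu+\lambda\|y\|$, every $x'\in\mathbb R^d$ satisfies

$$G(x)\succeq-\epsilon_zI,\qquad f(x)-\ell(x',Z)\le2m\nu+\epsilon_z(\|y\|+\|x'\|). \tag{9}$$

If $(x^*,Z^*)\in\mathcal S$ and $y^*=(x^*,0,Z^*)$, then

$$\omega\langle y,y-y^*\rangle\le2m+\beta\|y-y^*\|. \tag{10}$$

**Proof** The $L$-component of $F_f$ is $\nu\,U\circ L$, where $U=\bar H/\nu+\omega I-L^{-2}$. Hence $(\beta L^{-1}\pm U)\circ L\succeq0$. A symmetric $V$ with $V\circ L\succeq0$ is positive semidefinite, as is seen by testing on its eigenvectors. This proves the first part of (8). It implies $I\preceq L^{-2}+\beta L^{-1}$, which gives the second part.

Write $\Phi(y)=(0,\nu L^{-1},S)+(F_f-\lambda y)$. The last term has norm at most $\epsilon_z$. Jensen's inequality gives $G(x)\succeq\mathbb EG(x+L\xi)\succeq-\epsilon_zI$. Convexity and Jensen's inequality also give

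$$\ell(x',Z)\ge\bar\ell(y)-\langle\nabla_x\bar\ell,x-x'\rangle-\langle\nabla_L\bar\ell,L\rangle\ge f(x)-\langle\Phi(y),y-(x',0,0)\rangle.$$

Since $\nu p+\langle Z,S\rangle\le2m\nu$, (9) follows.

Finally, $\Phi(y^*)=(0,0,S^*)$ with $S^*=G(x^*)$, and $\langle S-S^*,Z-Z^*\rangle\le\langle Z,S\rangle$. By monotonicity,

$$0\le\langle\Phi(y)-\Phi(y^*),y-y^*\rangle\le2m\nu+\beta\nu\|y-y^*\|-\lambda\langle y,y-y^*\rangle.\qquad\square$$

**Lemma 3.2** Let $z\in\Omega(\nu,\lambda,R)$, where $\lambda\ge\nu$, and choose $\sigma,\theta,k$ as in the algorithm. Then $J$ is invertible. For all residuals satisfying (7),

$$z(\alpha)\in\Omega(\nu(\alpha),\lambda(\alpha),R)\qquad\text{whenever}\quad0\le\alpha\le\frac1{CM\Lambda}.$$

**Proof** The proof is given in Section 3.2. $\square$

**Theorem 3.3** Let $f$ be a convex polynomial and $G$ a matrix concave polynomial, both of degree at most $q$. The algorithm is well defined, and the following hold for all permitted scalings and residuals.

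**(a)** Every limit point of $(x^j,Z^j)$ lies in $\mathcal S$. If $\mathcal S$ is empty, then $\|(x^j,Z^j)\|\to\infty$. If $\mathcal S$ is nonempty, then the iterates are bounded, so limit points exist.

**(b)** Let $(x^*,Z^*)\in\mathcal S$ and $B=\sqrt m+\|(x^*,Z^*)\|$. Then

$$\nu^j\le\nu^0\exp\Big(-\frac{j}{CMB\sqrt{\omega^j}}\Big). \tag{11}$$

If $\theta=1-\sigma$ in every iteration, then $\omega^j=1$. In that case $f(x^j)\le f^*+\varepsilon$ and $G(x^j)\succeq-\varepsilon I$ for all

$$j\ge CMB\ln(CB^2\nu^0/\varepsilon).$$

**(c)** If $\mathcal S$ is nonempty and $\omega^j\to\infty$, then $(x^j,Z^j)$ converges to the element of $\mathcal S$ of least norm. For nonempty $\mathcal S$, taking $\theta=(1-\sigma)/2$ in every iteration gives $\omega^j\to\infty$.

**Remark** The linear rate in (b) and the conclusion of (c) use different choices of $\theta$. Estimate (11) covers both, and it shows that a slowly growing $\omega^j$ costs little.

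**Proof** Lemma 3.2 shows that the algorithm is well defined and that

$$\nu^{j+1}\le\Big(1-\frac1{CM\Lambda^j}\Big)\nu^j. \tag{12}$$

Suppose that a subsequence of $(x^j,Z^j)$ converges to $(\hat x,\hat Z)$. By (8), $y^j$ is bounded along it. If $\nu^j$ had a positive limit, then $\omega^j\le\nu^0/\nu^j$ would be bounded. Then $\Lambda^j$ would be bounded along the subsequence, and (12) would force $\nu^j\to0$, a contradiction. Hence $\nu^j\to0$.

Each factor $1-(1-\sigma)\alpha^j$ is at least $\sigma_{\min}$, so $\sum_j\alpha^j=\infty$. It follows that $\lambda^j\to0$. Passing to the limit in (9) gives

$$G(\hat x)\succeq0,\qquad f(\hat x)\le\ell(x',\hat Z)\quad\text{for all }x'.$$

The choice $x'=\hat x$ gives $\langle\hat Z,G(\hat x)\rangle=0$. Thus $\hat x$ minimizes $\ell(\cdot,\hat Z)$, and $(\hat x,\hat Z)\in\mathcal S$. In particular, there is no bounded subsequence when $\mathcal S$ is empty.

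Now let $(x^*,Z^*)\in\mathcal S$. From (10) and $\omega^j\ge1$,

$$\|y^j-y^*\|^2\le2m+(\beta+\|y^*\|)\|y^j-y^*\|.$$

Therefore $\|y^j\|\le CB$, and $S^j$ is bounded by (4). This completes (a).

Moreover $\Lambda^j\le CB\sqrt{\omega^j}$. Since $\omega^j$ is nondecreasing, (12) gives (11). If $\omega^j=1$, use (9) with $x'=x^*$ and note that $\ell(x^*,Z^j)\le f^*$. Both errors are then at most $CB^2\nu^j$, which proves (b).

For (c), let $(x^*,Z^*)$ have least norm in $\mathcal S$. By (10), every limit point $\hat y$ of $y^j$ satisfies $\langle\hat y,\hat y-y^*\rangle\le0$. Hence $\|(\hat x,\hat Z)\|\le\|\hat y\|\le\|y^*\|$. By (a) and uniqueness of the least norm element, $(\hat x,\hat Z)=(x^*,Z^*)$. The bounded sequence therefore converges.

If $\theta=(1-\sigma)/2$, then $\omega^{j+1}\ge(1+\theta\alpha^j)\omega^j$. Since $\sum_j\alpha^j=\infty$, this gives $\omega^j\to\infty$. $\square$

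**Corollary 3.4** Suppose that $\mathcal S$ contains a point of norm at most a known $\zeta\ge1$. Apply the algorithm with $\theta=1-\sigma$ to the data $f(\zeta x)$ and $\zeta G(\zeta x)$. For $\varepsilon\in(0,1/2]$, the point $\zeta x^j$ satisfies $f\le f^*+\varepsilon$ and $G\succeq-\varepsilon I$ after at most

$$Cq^3\sqrt{m\ln(p+3)}\,\ln(m\nu^0/\varepsilon)$$

iterations, where $\nu^0$ refers to the rescaled data. For linear problems the bound is $C\sqrt n\ln(n\nu^0/\varepsilon)$.

**Proof** The rescaled Lagrangian is $\ell(\zeta x,\zeta Z)$. Its solution set is $\mathcal S/\zeta$, so one may take $B\le\sqrt m+1$. $\square$

**Remark** One iteration uses $k$ solves. By (4), both $\|S\|$ and $\nu\|L^{-1}\|$ are at most $\|\Phi(y)\|+\epsilon_z$, and (5) then bounds $Z^{-1}$. The product $\|\tilde Z\|_{\rm op}\|\tilde S\|_{\rm op}$ is at most $2n\nu$ for NT and HKM, and at most $\|Z\|\|S\|$ for AHO.

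For these scalings and nonempty $\mathcal S$, the smallest permitted $k$ is thus logarithmic in $1/\nu$, $\nu^0$, $B$, $M$, $\|\Phi(y)\|$ and $\|\Phi'(y)\|_{\rm op}$. For fixed $q$, the polynomial $\bar\ell$ has polynomially many coefficients. No bit complexity is claimed.

**Example** Part (a) fails for the unmodified method of [5]. Take $f=0$ and $G(x)=\operatorname{diag}(x,-x)$, so that the rank condition holds and $\mathcal S\neq\emptyset$. Start from $x=0$ and $S=Z=I$, with $\beta\ge\sqrt2$, $R=I$ and fixed $\sigma$. In each iteration use

$$\Delta x=0,\qquad\Delta S=-(1+\delta)S,\qquad\Delta Z=(\sigma+\delta)Z.$$

The matrices $S$ and $Z\succeq I$ remain multiples of $I$. The only residual is $\delta S$, whose norm is at most $\sqrt2\,\delta\,\langle Z,S\rangle/n$. For small $\delta>0$ this meets the tolerance of [5]. The step 1 is rejected and the step $\chi$ is accepted. Thus $Z$ is multiplied by $1+\chi(\sigma+\delta)$ in every iteration, and there is no limit point.

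### 3.2 Proof of step length bound

Fix $z\in\Omega(\nu,\lambda,R)$, and put $T=\mathcal H(ZS)$ and $\tau=\eta\nu$. Two local norms are used. The first is

$$\|h\|_y^2=\omega\|h\|^2+\frac{\langle h,\Phi'(y)h\rangle}{\nu}+\|L^{-1/2}h_LL^{-1/2}\|^2+\|Z^{-1/2}h_ZZ^{-1/2}\|^2,$$

with dual norm $\|\cdot\|_y^*$. The second is defined for all square matrices by

$$|Y|^2=\langle\tilde ZY+Y\tilde Z,\ \tilde SY+Y\tilde S\rangle=\sum_{i=1}^4n_i(Y)^2, \tag{13}$$

where

$$n_1(Y)=\|\tilde Z^{1/2}Y\tilde S^{1/2}\|,\quad n_2(Y)=\|\tilde S^{1/2}Y\tilde Z^{1/2}\|,\quad n_3(Y)=\|T^{1/2}Y\|,\quad n_4(Y)=\|YT^{1/2}\|.$$

Positivity of this form is the classical argument for existence of the search directions, see [21]. Let $|\cdot|_*$ be the dual of its restriction to $\mathbb S^n$.

For a direction $\Delta=(\Delta y,\Delta S)$, define symmetric matrices $u,v,r$, which depend linearly on $\Delta$, by

$$R^{-1}\Delta ZR^{-T}=\tilde Zu+u\tilde Z,\qquad R^T\Delta SR=\tilde Sv+v\tilde S,\qquad r=\mathcal H(\Delta ZS+Z\Delta S).$$

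The nonlinear terms are controlled by the next two lemmas.

**Lemma 3.5** Every direction satisfies $|\mathcal H(\Delta Z\Delta S)|_*\le28\,\tau^{-1/2}(|u|+|v|+|r|_*)^2$.

**Proof** The proof is given in Section 3.3. $\square$

**Lemma 3.6** For $l\ge2$, the part of $\Phi(y+h)$ of degree $l$ in $h$ is $\Phi_l[h,\dots,h]$, where $\Phi_l$ is $l$-linear and

$$\|\Phi_l[h_1,\dots,h_l]\|_y^*\le\nu\,(CM)^{l-1}\|h_1\|_y\cdots\|h_l\|_y.$$

**Proof** The proof is given in Section 3.4. $\square$

Directions and values of $F$ are measured by

$$\|\Delta\|_{\rm in}=\|\Delta y\|_y+\frac{|u|+|v|+|r|_*}{\sqrt\nu},\qquad\|(g,E)\|_{\rm out}=\frac{\|g\|_y^*}{\nu}+\frac{|E|_*}{\sqrt\nu}.$$

*The linear system.* By (13), $|v|^2=2\langle v,\mathcal H(Z\Delta S)\rangle$. The definition of $v$ gives $\langle\Delta Z,\Delta S\rangle=2\langle v,\mathcal H(\Delta ZS)\rangle$. Adding these identities, and arguing likewise for $u$,

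$$|v|^2+\langle\Delta Z,\Delta S\rangle=2\langle v,r\rangle,\qquad|u|^2+\langle\Delta Z,\Delta S\rangle=2\langle u,r\rangle.$$

Write $J\Delta=(g,r)$, and let $X$ be the sum of the first three terms in $\|\Delta y\|_y^2$. Differentiating (4) gives $\langle g,\Delta y\rangle=\nu X-\langle\Delta Z,\Delta S\rangle$. Hence

$$|u|^2+|v|^2+2\nu X=2\langle u+v,r\rangle+2\langle g,\Delta y\rangle. \tag{14}$$

The fourth term in $\|\Delta y\|_y^2$ is invariant under scaling, so (5) gives

$$\|Z^{-1/2}\Delta ZZ^{-1/2}\|\le2\|\tilde Z^{1/2}u\tilde Z^{-1/2}\|\le2\tau^{-1/2}|u|.$$

The left side of (14) is therefore at least $(|u|^2+|v|^2+\nu\|\Delta y\|_y^2)/C$. Estimating the right side with the dual norms yields

$$\|\Delta\|_{\rm in}\le C\|J\Delta\|_{\rm out}. \tag{15}$$

Since $J$ acts between spaces of equal dimension, it is invertible.

*The expansion.* Write

$$\mathcal F(\alpha,\Delta)=J\Delta+\alpha b+\sum_{l\ge2}\mathcal N_l(\alpha,\Delta),$$

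where $\mathcal N_l$ is homogeneous of degree $l$ and

$$b=\big(F_f-\theta\lambda y+(0,(1-\sigma)\nu L^{-1},0),\ \ T-\sigma\nu I\big).$$

The definitions of the norms give

$$\|g\|_y^*\le\frac{\|g\|}{\sqrt\omega},\qquad\|(0,L^{-1},0)\|_y^*\le\sqrt p,\qquad|E|_*\le\frac{\|E\|}{\sqrt\tau},\qquad|T|_*\le\sqrt{\operatorname{Tr}T}\le\sqrt{2n\nu}.$$

Thus $b$ and all $(e_i,E_i)$ have out-norm at most $C\Lambda$.

With the norm $|\alpha|+\|\Delta\|_{\rm in}$, each $\mathcal N_l$ comes from an $l$-linear map of norm at most $(CM)^{l-1}$. There are four contributions to check.

- The terms from $\Phi$ are covered by Lemma 3.6.
- The term $\mathcal H(\Delta Z\Delta S)$ is covered by Lemma 3.5 and polarization.
- The term $-\theta\lambda\alpha\Delta y$ has out-norm at most $|\alpha|\|\Delta y\|_y$.
- The terms from $\nu(\alpha)(L+\Delta L)^{-1}$ come from the Neumann series. They are bounded using $|\operatorname{Tr}(L^{-1}U_0\cdots L^{-1}U_l)|\le\prod_{i=0}^l\|L^{-1/2}U_iL^{-1/2}\|$, which holds for $l\ge1$.

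Let $C_0\ge4$ be a common value for the constants in these bounds and in (15). Put

$$\bar s=\frac1{4C_0^2M},\qquad\rho=\frac{\bar s}{8C_0^2\Lambda},\qquad s_i=\rho+\sum_{l=1}^i\rho^l\|\Delta_l\|_{\rm in}.$$

The coefficient of $\alpha^i$ in the nonlinear terms involves only $\Delta_1,\dots,\Delta_{i-1}$. Therefore (6) and (15) give

$$s_i\le4C_0^2\Lambda\rho+C_0\sum_{l\ge2}(C_0M)^{l-1}s_{i-1}^{\,l}.$$

If $s_{i-1}\le\bar s$, each of the two terms on the right is at most $\bar s/2$. By induction, $s_k\le\bar s<1$. For $0\le\alpha\le\rho$ it follows that $L(\alpha)\succ0$, that all the series converge absolutely, and that

$$\mathcal F(\alpha,z(\alpha)-z)=\sum_{i=1}^k\alpha^i(e_i,E_i)+(\hat g,\hat E),\qquad\|(\hat g,\hat E)\|_{\rm out}\le(\alpha/\rho)^{k+1}. \tag{16}$$

*Acceptance.* By the definition of $\kappa$, one has $\|h\|_y^2\le\kappa\|h\|^2$ and $|Y|^2\le4\kappa\nu\|Y\|^2$. Hence both $\|\hat g\|$ and $\|\hat E\|$ are at most $2\sqrt\kappa\,\nu(\alpha/\rho)^{k+1}$.

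Let $\alpha\le c_1\rho/3$, where $0<c_1\le1$. The choice of $k$ gives $(\alpha/\rho)^k\le c_1/(\kappa M\Lambda)$, and so

$$\|\hat g\|,\ \|\hat E\|\le64\,C_0^4c_1\alpha\nu.$$

Fix $c_1$ so that $64C_0^4c_1\le\sigma_{\min}\min\{\beta,1-\eta\}/3$. Since $\alpha\le1/4$, one has $\sum_i\alpha^i\le4\alpha/3$. At the new point and parameters, (7) and (16) now give

$$\|F_f\|\le(1-\alpha)\beta\nu+\alpha\sigma\beta\nu=\beta\nu(\alpha),$$

$$\big\|\mathcal H(Z(\alpha)S(\alpha))-(1-\alpha)T-\alpha\sigma\nu I\big\|_{\rm op}\le\alpha\sigma(1-\eta)\nu.$$

The second inequality implies $\mathcal H(Z(\alpha)S(\alpha))\succeq\eta\nu(\alpha)I$ and $\langle Z(\alpha),S(\alpha)\rangle\le2n\nu(\alpha)$. In particular, $Z(\alpha)S(\alpha)$ is nonsingular on the whole interval, so both factors remain positive definite by continuity. This proves Lemma 3.2.

### 3.3 Proof of product estimate

In this section all matrices are scaled and the tildes are dropped. Note that $|Y^T|=|Y|$ and

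$$|\operatorname{Tr}(YZY'S)|\le|Y||Y'|,\qquad|\operatorname{Tr}(YTY')|\le|Y||Y'|. \tag{17}$$

By (5),

$$n_1(YY')\le n_1(Y)\|S^{-1/2}Y'S^{1/2}\|\le\tau^{-1/2}n_1(Y)n_1(Y').$$

The same bound holds for $n_2$. It holds for $n_3$ and $n_4$ because $T\succeq\tau I$. Thus

$$|YY'|\le\tau^{-1/2}|Y||Y'|. \tag{18}$$

Every square matrix can be written uniquely as $Y=SW+WS$. Expanding the squares gives

$$n_1(Y)^2=n_1(SW)^2+n_1(WS)^2+2n_3(WS)^2,$$

$$n_2(Y)^2=n_2(SW)^2+n_2(WS)^2+2n_4(SW)^2.$$

All six quantities on the right are therefore at most $|Y|$. By the triangle inequality, $n_3(SW)$ and $n_4(WS)$ are at most $2|Y|$. Hence

$$|SW|\le3|Y|,\qquad|WS|\le3|Y|. \tag{19}$$

Put $\delta=|u|+|v|+|r|_*$ and $N=SZu+ZSv$. The main step is to bound $\operatorname{Tr}(YN)$ for an arbitrary, possibly nonsymmetric, $Y$.

For symmetric $w$,

$$\langle w,r\rangle=\operatorname{Tr}(wZ(u+v)S)+\operatorname{Tr}(wN),$$

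so $|\operatorname{Tr}(wN)|\le\delta|w|$. Also $N=SZ(u-v)+2Tv$. For any $W$, (17) and (19) then give

$$|\operatorname{Tr}(SWN)|=\big|\operatorname{Tr}\big((WS)Z(u-v)S\big)+2\operatorname{Tr}(SWTv)\big|\le9\delta\,|SW+WS|.$$

Decompose $Y=SW+WS$ as

$$Y=(WS+SW^T)+SW-SW^T.$$

The first term is symmetric and has norm at most $6|Y|$. Moreover $SW^T+W^TS=Y^T$. The preceding two bounds thus give

$$|\operatorname{Tr}(YN)|\le24\,\delta\,|Y|. \tag{20}$$

Finally, let $w$ be symmetric. Insert $\Delta Z=Zu+uZ$ and $\Delta S=Sv+vS$, and use $\operatorname{Tr}(wuSZu)=\operatorname{Tr}(wuTu)$. This gives

$$\operatorname{Tr}(w\Delta Z\Delta S)=\operatorname{Tr}(vwZuS)+\operatorname{Tr}(wZuvS)+\operatorname{Tr}(wuZvS)-\operatorname{Tr}(wuTu)+\operatorname{Tr}(wuN).$$

By (17) and (18), each of the first four terms has absolute value at most $\tau^{-1/2}\delta^2|w|$. By (18) and (20), the last has absolute value at most $24\tau^{-1/2}\delta^2|w|$. This proves Lemma 3.5.

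### 3.4 Proof of averaging estimate

For $p=0$ the map $\Phi$ is affine and Lemma 3.6 is trivial, so assume $p\ge1$. Three classical facts are used.

- **Hypercontractivity** [8, Chapter 5]. A polynomial $\pi(\xi)$ of degree at most $q$ satisfies $\|\pi\|_{L^4}\le3^{q/2}\|\pi\|_{L^2}$.
- **The Markov inequalities** [18, Chapter 2]. If a univariate polynomial $g$ has degree at most $q$ and $|g|\le1$ on $[-1,1]$, then $|g'(1)|\le q^2$ and $|g^{(i)}(0)|\le q^i$ for all $i$.
- **Polarization.** The norm of a symmetric $l$-linear form is at most $l^l/l!\le3^l$ times the norm of the associated homogeneous polynomial.

**Lemma 3.7** Let $\pi\ge0$ be a polynomial on $\mathbb R^p$ of degree at most $q$. If $a\in\mathbb R^p$ and $K\in\mathbb R^{p\times p}$ satisfy $\|a\|+\|K\|\le1/(6q)$, then

$$\mathbb E\,\pi(a+(I+K)\xi)\le11\,\mathbb E\,\pi(\xi).$$

**Proof** Hypercontractivity and the interpolation inequality $\|\pi\|_{L^2}\le\|\pi\|_{L^1}^{1/3}\|\pi\|_{L^4}^{2/3}$ give $\|\pi\|_{L^2}\le3^q\|\pi\|_{L^1}$. Interpolating again, with $q'=q/(q-1)$,

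$$\|\pi\|_{L^{q'}}\le\|\pi\|_{L^1}^{1-2/q}\|\pi\|_{L^2}^{2/q}\le9\|\pi\|_{L^1}.$$

Let $\varrho$ be the density of $a+(I+K)\xi$ relative to the standard Gaussian measure. Choose orthonormal coordinates in which $(I+K)(I+K)^T=\operatorname{diag}(1+s_i)$. Then $\|s\|\le3\|K\|$, so $\|s\|+\|a\|\le1/(2q)$. Gaussian integration gives

$$\mathbb E\varrho^q=\prod_i\frac{(1+s_i)^{(1-q)/2}}{\sqrt{1-(q-1)s_i}}\exp\frac{q(q-1)a_i^2}{2(1-(q-1)s_i)}.$$

Apply $-\ln(1+t)\le-t+t^2$, valid for $|t|\le1/2$. The terms linear in $s_i$ cancel, and

$$\ln\mathbb E\varrho^q\le q^2(\|s\|^2+\|a\|^2)\le1/4.$$

Hölder's inequality completes the proof, since $9\exp(1/8)<11$. $\square$

**Lemma 3.8** Let $\varphi$ be a convex polynomial on $\mathbb R^p$ of degree at most $q$. Put

$$P=\mathbb E\nabla^2\varphi(\xi),\qquad Q(a,K)=\mathbb E\,(a+K\xi)^T\nabla^2\varphi(\xi)(a+K\xi).$$

Then $Q(a,K)-\operatorname{Tr}(K^TPK)$ depends only on $a$ and $K+K^T$, and

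$$\sqrt{Q(a,K)}\le\|P\|_{\rm op}^{1/2}\big(\|a\|+4\Gamma\|K\|\big). \tag{21}$$

**Proof** Let $\psi(a,\Sigma)$ be the mean of $\varphi$ under the Gaussian distribution with mean $a$ and covariance $\Sigma$. It is a polynomial, and $\nabla_\Sigma\psi(0,I)=P/2$. The number $Q(a,K)$ is the second derivative at $t=0$ of

$$\mathbb E\varphi(ta+(I+tK)\xi)=\psi\big(ta,\ I+t(K+K^T)+t^2KK^T\big).$$

The chain rule proves the first claim.

The function $\sqrt Q$ is a seminorm. One has $Q(a,0)=a^TPa$, and the first claim gives $Q(0,W)=\operatorname{Tr}(W^TPW)$ for skew $W$.

Let $\Pi$ be an orthogonal projection. The polynomial $g(t)=\mathbb E\varphi((I-\Pi)\xi+t\Pi\xi)$ is even and convex. Hence $|g'|\le g'(1)=\operatorname{Tr}(P\Pi)$ on $[-1,1]$. Markov's inequality applied to $g'$ gives

$$Q(0,\Pi)=g''(1)\le q^2\|P\|_{\rm op}\operatorname{rank}\Pi.$$

Let $K\succeq0$ have eigenvalues $\mu_1\ge\dots\ge\mu_p$, and put $\mu_{p+1}=0$. Then $K=\sum_i(\mu_i-\mu_{i+1})\Pi_i$ with orthogonal projections $\Pi_i$ of rank $i$. Furthermore

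$$\sum_i(\mu_i-\mu_{i+1})\sqrt i\le\sum_i\frac{\mu_i}{\sqrt i}\le\sqrt{1+\ln p}\,\|K\|.$$

Therefore $\sqrt{Q(0,K)}\le\sqrt2\,\Gamma\|P\|_{\rm op}^{1/2}\|K\|$. A general $K$ is a skew matrix plus a difference of two positive semidefinite matrices, each of norm at most $\|K\|$. The triangle inequality gives (21). $\square$

Lemma 3.6 is now proved in three steps.

*The local norm controls the Gaussian distribution.* Apply Lemma 3.8 to

$$\varphi(\xi)=\nu^{-1}\ell(x+L\xi,Z)+\tfrac12(\omega+\beta^2)\|L\xi\|^2.$$

Here $P=L(\bar H/\nu+(\omega+\beta^2)I)L$. By (8),

$$\tfrac34I\preceq I-\beta L+\beta^2L^2\preceq P\preceq I+\beta L+\beta^2L^2\preceq CI. \tag{22}$$

Given $h$, let $h_x'$ consist of the first $p$ entries of $h_x$. Put $a=L^{-1}h_x'$ and $K=L^{-1}h_L$. By (3) and the definition of the local norm,

$$Q(a,K)\le(1+\beta^2)\|h\|_y^2,\qquad\operatorname{Tr}(K^2)\le\|h\|_y^2. \tag{23}$$

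Let $W$ be the orthogonal projection of $K$ on the skew matrices in the inner product $\operatorname{Tr}(U^TPV)$, and put $K'=K-W$. Then $PK'$ is symmetric. Lemma 3.8 gives

$$Q(a,K)=Q(a,K')+\operatorname{Tr}(W^TPW).$$

Since $Q\ge0$, it follows that $\|W\|\le C\|h\|_y$. The matrix $P^{1/2}K'P^{-1/2}$ is symmetric, so (22) and (23) give

$$C^{-1}\|K'\|^2\le\|P^{1/2}K'P^{-1/2}\|^2=\operatorname{Tr}(K'^2)\le\|h\|_y^2+2\|K'\|\|W\|+\|W\|^2.$$

Thus $\|K'\|\le C\|h\|_y$. Also $\tfrac34\|a\|^2\le Q(a,0)\le2Q(a,K)+2Q(0,K)$. Together with (21), this yields

$$\|K\|\le C\|h\|_y,\qquad\|a\|\le C\Gamma\|h\|_y. \tag{24}$$

*The Taylor remainder.* Choose $t_0=1/(Cq\Gamma)\le1/\Gamma$ so that $\|h\|_y\le t_0$ implies $\|a\|+\|K\|\le1/(6q)$. Let $\|h\|_y\le t_0$ and $0\le t\le1$, and put

$$\xi_t=ta+(I+tK)\xi,\qquad K_t=K(I+tK)^{-1},\qquad a_t=a-tK_ta.$$

Then $a+K\xi=a_t+K_t\xi_t$. The Hessian of $\ell$ depends only on the first $p$ variables and is supported in that block. Hence

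$$\frac1\nu\frac{d^2}{dt^2}\bar\ell(x+th_x,L+th_L,Z)\le\mathbb E\,(a_t+K_t\xi_t)^T\nabla^2\varphi(\xi_t)(a_t+K_t\xi_t)\le11\,Q(a_t,K_t).$$

The last step is Lemma 3.7, since the integrand is a nonnegative polynomial of degree at most $q$ in $\xi_t$.

One has $K_t-K=-tKK_t$ and $\|K_t\|\le2\|K\|$. By (21), (23) and (24),

$$\sqrt{Q(a_t,K_t)}\le\sqrt{Q(a,K)}+C\|K\|\|a\|+C\Gamma\|K\|^2\le C\|h\|_y.$$

Write $w=(x,L)$ and $h_w=(h_x,h_L)$, and define

$$D(h_w,Z')=\bar\ell(w+h_w,Z')-\bar\ell(w,Z')-\langle\nabla_w\bar\ell(w,Z'),h_w\rangle.$$

The estimate just proved gives $D(h_w,Z)\le C\nu\|h\|_y^2$. The function $D$ is affine in $Z'$ and nonnegative for $Z'\succeq0$. Since $\|h\|_y\le1$, both $Z\pm h_Z$ are positive semidefinite. Therefore

$$0\le D(h_w,Z+h_Z)\le2D(h_w,Z)\le C\nu\|h\|_y^2\qquad\text{for }\|h\|_y\le t_0. \tag{25}$$

*The coefficients.* The polynomials $D(h_w,Z+h_Z)$ and $\bar\ell(y+h)$ have the same terms of degree three and higher in $h$. For $\|h\|_y=1$, the function

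$$t\mapsto t^{-2}D(th_w,Z+th_Z)$$

is a polynomial of degree at most $q$. By (25) it is bounded by $C\nu$ on $[-t_0,t_0]$. The Markov inequalities then show that, for $l\ge2$, the part of $\bar\ell(y+h)$ of degree $l+1$ has absolute value at most $C\nu(q/t_0)^{l-1}$.

The part of $\Phi(y+h)$ of degree $l$ is the gradient of this term, with the sign of the $Z$-component reversed. That sign change preserves $\|\cdot\|_y$. By polarization, the norm of $\Phi_l$ is at most

$$(l+1)3^{l+1}C\nu(q/t_0)^{l-1}\le\nu(CM)^{l-1},$$

because $q/t_0=Cq^2\Gamma=CM$. This proves Lemma 3.6.
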